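# Strong Approachability with Realized Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set is strongly approachable if a player can keep the average payoff inside it from some stage on. Shani and Solan studied this property when stage payoffs are replaced by their expectations, and left it open for Blackwell's original game. We characterize it in the original game for bounded open convex sets that are semialgebraic and have bounded curvature. Besides Blackwell's condition, two one-shot conditions are needed in each direction in which that condition is tight: the player must have a bet that is not unfavorable, and in nearby directions Blackwell's condition must survive arbitrarily strong risk aversion. With positive curvature in the tight directions in place of semialgebraicity, we also characterize the weaker property that the average eventually stays in the set with probability one. For rational games of arbitrary dimension, both properties are decidable for open balls and undecidable for closed balls.

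**Keywords:** approachability, strong approachability, realized payoffs, risk aversion, undecidability

## 1. Introduction

In a repeated game with vector payoffs, the actions chosen at each stage determine a point in $\mathbb R^d$. Blackwell [2] asked to which sets a player can force the average of these points to converge. For convex sets his answer involves only one-shot games: for every half-space that contains the set, the player must have a mixed action that keeps the expected payoff in that half-space. Hou [9] and Spinat [16] settled the nonconvex case. The theory has become a basic tool in the study of regret and calibration (see Perchet [13]).

A player who has to meet a quota needs more than convergence. Shani and Solan [14] therefore called a set *strongly approachable* if the average can be kept inside it from some stage on. They worked in the expected deterministic game, in which the stage payoff is the expectation under the mixed actions. There they characterized closed convex strongly approachable sets under a smoothness assumption and a uniqueness assumption on optimal play. Their analysis rests on *dead zones*, half-spaces from which the average cannot return. They noted that this notion breaks down when payoffs are realized, and left that case open ([14], Remarks 2 and 24).

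We solve this problem for bounded open convex sets that are semialgebraic and have bounded curvature (Theorem 3). No uniqueness is assumed. Randomness turns out to work in both directions. A player can gamble his way into a set that he could never enter in the expected deterministic game, but he must then be able to stop taking risks.

If the entry time need not be uniform over the opponent's strategies, some risk is tolerable, and the law of the iterated logarithm becomes an obstacle. Theorem 4 characterizes this weaker property. In place of semialgebraicity, it assumes positive curvature in the directions in which Blackwell's condition is tight. Openness is essential: for closed balls no algorithm decides either property (Theorem 6).

The closest work on the original game concerns other requirements. Mannor and Perchet [10] study when the expected distance to the set is $O(1/n)$. Fournier et al. [8] require the average to lie in an open set at *every* stage, which calls for a safe pure action and leaves no room for recovering from bad luck.

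Several of our tools have precedents. Shimkin [15] uses support functions to obtain the rate $O(\log n/n)$ for expected payoffs under bounded curvature. Auxiliary target points appear in Bernstein and Shimkin [1]. Our condition **C2** resembles the central condition of van Erven et al. [7]. One-player scalar gambling problems of a related kind are studied in [4, 6].

Section 2 contains the model, the results and three examples. The proofs are in Section 3, and Section 4 examines the assumptions.

## 2. The Model and Main Results

### 2.1 Strong Approachability in the Original Game

The game is given by finite action sets $\mathcal I,\mathcal J$ and a payoff function $u:\mathcal I\times\mathcal J\to\mathbb R^d$. At stage $n$ the players simultaneously choose $i_n$ and $j_n$, which are then announced. Strategies $\sigma_1,\sigma_2$ are behavior strategies, $\mathcal F_n$ is the history up to stage $n$, and
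$$\bar g^n:=\frac1n\sum_{t\le n}u(i_t,j_t).$$

**Definition 1** *A set $A$ is* strongly approachable *if Player 1 has a strategy $\sigma_1$ such that for every $\varepsilon>0$ there is $N$ with*
$$\mathbb P_{\sigma_1,\sigma_2}(\bar g^n\in A\ \ \forall n\ge N)\ge1-\varepsilon,\qquad\forall\sigma_2.\tag{1}$$
*It is* almost surely strongly approachable *if he has a strategy such that, for every $\sigma_2$, with probability one $\bar g^n\in A$ for all large $n$.*

The first notion keeps Blackwell's order of quantifiers, and it implies the second.

### 2.2 Critical Directions and Curvature

From now on $A$ is a nonempty bounded open convex set, with closure $\bar A$ and support function $h(\lambda):=\max_{a\in\bar A}\langle\lambda,a\rangle$. For $\lambda\in\mathbb R^d$ define the *slack*, its sum, and the *margin* by
$$w_\lambda(i,j):=h(\lambda)-\langle\lambda,u(i,j)\rangle,\qquad W_n(\lambda):=\sum_{t\le n}w_\lambda(i_t,j_t),\qquad m_n:=\min_{|\lambda|=1}W_n(\lambda).$$
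Then $\bar g^n\in A$ if and only if $m_n>0$, and $\bar g^n\in\bar A$ if and only if $m_n\ge0$.

For a real matrix $X$ on $\mathcal I\times\mathcal J$, let $\operatorname{val}X$ be its value when Player 1 maximizes. Functions of matrices, such as $w_\lambda^2$, are taken entry by entry. By Blackwell's theorem, $A$ is approachable if and only if $\operatorname{val}w_\lambda\ge0$ for every $\lambda$. A unit vector $\lambda$ is *critical* if $\operatorname{val}w_\lambda=0$.

**Definition 2** *The set $A$ has* bounded curvature *if it is a union of open balls of a common radius $r>0$. It is* round *in a direction $\lambda$ if it is contained in a ball that has the same supporting hyperplane as $A$ in that direction. This hyperplane then meets $\bar A$ in a single point, the* contact point.

Sets with a $C^2$ boundary have bounded curvature, and so does the $r$-neighborhood of any bounded convex set. Sets with a positively curved $C^2$ boundary are round in all directions.

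If $A$ has bounded curvature, then each boundary point has a unique outer normal. Moreover, $A$ is the sum of a convex set and a ball of radius $r$, so $h-r|\cdot|$ is sublinear:
$$h(\lambda)+h(\lambda')-h(\lambda+\lambda')\ge r\,(|\lambda|+|\lambda'|-|\lambda+\lambda'|).\tag{2}$$

### 2.3 Main Results

**Theorem 3** *Let $A$ be a bounded open convex semialgebraic set with bounded curvature. Then $A$ is strongly approachable if and only if it is approachable and every critical direction $\lambda$ satisfies:*

**C1** *For every $q\in\Delta(\mathcal J)$ there is $i\in\mathcal I$ such that $w_\lambda(i,q)\ge0$ and $w_\lambda(i,j)\neq0$ for some $j$ in the support of $q$.*

**C2** *For every $\Theta>0$ there is a neighborhood of $\lambda$ in $\mathbb R^d$ in which every $\lambda'$ satisfies $\operatorname{val}(1-e^{-\Theta w_{\lambda'}})\ge0$.*

Condition **C1** says that a genuine bet at fair or better odds is always available. Condition **C2** is Blackwell's condition for a player with absolute risk aversion $\Theta$.

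**Theorem 4** *Let $A$ be a bounded open convex set with bounded curvature that is round in every critical direction. The following are equivalent.*

*(i) $A$ is almost surely strongly approachable.*

*(ii) For every $\varepsilon>0$ there are $\sigma_1$ and $N$ that satisfy (1).*

*(iii) Condition* **C3** *holds, and every critical direction $\lambda$ satisfies* **C1** *and* **C4**.

**C3** *There is $\theta>0$ such that $\operatorname{val}(w_{\lambda'}-\theta w_{\lambda'}^2)\ge0$ for every unit vector $\lambda'$.*

**C4** *Let $a^*$ be the contact point, and for $\mu\perp\lambda$ let $e_\mu(i,j):=\langle\mu,u(i,j)-a^*\rangle$. There is $\theta>0$ such that for every $c>0$ and every sufficiently large $M$,*
$$\operatorname{val}\big(w_\lambda-\theta w_\lambda^2-e_\mu-Me_\mu^2\big)\ge-cM|\mu|^2\quad\text{for all sufficiently small }\mu\perp\lambda.\tag{3}$$

Informally, **C4** says that Player 2 cannot generate noise along the boundary of $A$ without conceding either slack or an inward drift.

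**Corollary 5** *Let $A$ satisfy the assumptions of Theorem 3 (resp. Theorem 4).*

*(a) If every critical direction satisfies* **C1**, *then the conditions of the theorem also characterize strong (resp. almost sure strong) approachability of $\bar A$.*

*(b) If the payoffs are rational and $A$ is given by polynomial inequalities with rational coefficients, then it is decidable whether $A$ is strongly (resp. almost surely strongly) approachable.*

**Theorem 6** *No algorithm decides, given $d$ and a game with rational payoffs in $\mathbb R^d$, whether the closed unit ball is strongly approachable. The same holds for almost sure strong approachability.*

### 2.4 Examples

Let $A$ be the open disk with center $(0,2)$ and radius $2$. Each example adds rows to the following game.

| | $L$ | $R$ |
|---|---|---|
| $G_1$ | $(0,1)$ | $(0,-1)$ |
| $G_2$ | $(0,-1)$ | $(0,1)$ |

We write $[c,c']$ for a row that pays $(c,0)$ against $L$ and $(c',0)$ against $R$. In all three examples $A$ is approachable, the only critical direction is $\lambda=(0,-1)$, and the rows $G_1,G_2$ give **C1**.

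**Example 7** Add the row $[0,0]$. Its slack is nonnegative in every direction, so **C2** holds and $A$ is strongly approachable. In the expected deterministic game it is not, since the uniform action of Player 2 holds the average at the origin.

**Example 8** Add the rows $[1,-1]$ and $[-1,1]$. Their uniform mixture strongly approaches $\bar A$ in the expected deterministic game. Under this mixture the slack in a unit direction $\lambda'$ has mean $h(\lambda')$ and second moment at most $5h(\lambda')$, so **C3** holds. Against the uniform action, each row of the matrix in (3) yields $-\theta$ or $-M|\mu|^2$, so **C4** fails. Hence even $\bar A$ is not almost surely strongly approachable. Intuitively, once Player 1 stops betting, the sum of the first coordinates must be $O(\sqrt n)$, which the law of the iterated logarithm forbids.

**Example 9** Add the rows $[2,-1]$ and $[1,-2]$. If $|q_L-q_R|\ge\frac16$, then one of $G_1,G_2$ has expected slack at least $\frac16$ in the direction $\lambda$. Otherwise the two new rows have horizontal drifts of opposite signs and of size at least $\frac14$. This gives **C3** and **C4**. Condition **C2** fails for $\Theta=2$, $q_L=\frac34$ and $\lambda'=(s,-1)$ with small $s>0$. Thus the two notions in Definition 1 differ.

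## 3. Proofs

We first prove necessity. For sufficiency we start with one critical direction. Before each stage Player 1 names a reference point in $\bar A$, and he controls the sum of the differences between the payoffs and these points. Because the curvature is bounded, a difference of order $\sqrt n$ along the boundary costs only a bounded amount of margin. He covers this cost by placing bets at rare stages. Blackwell's strategy is used to pass from one critical direction to another.

When a critical direction $\lambda$ is fixed, $\mu$ denotes a vector in $\lambda^\perp$. For $a\in\mathbb R^d$ let $z(a):=h(\lambda)-\langle\lambda,a\rangle$, and let $y(a)$ be the projection of $a$ on $\lambda^\perp$. Without an argument, $z$ and $y$ are evaluated at the stage payoff, so that $z=w_\lambda$. Their sums over the first $n$ stages are $Z_n$ and $Y_n$.

Fix $z_0\in(0,1]$ such that every nonzero entry of $z$ has absolute value at least $z_0$. Let $\bar w$ bound $|w_{\lambda'}|$ for all unit $\lambda'$. The letter $C$ denotes constants that depend only on the game and on $A$. All probability bounds for a strategy hold against every strategy of the opponent.

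### 3.1 Auxiliary Results

**Lemma 10** *Let $(X_n)$ be an adapted process with partial sums $S_n$, and let $\varepsilon_n\ge0$ be constants.*

*(a) If $\vartheta>0$, $\vartheta|X_n|\le1$ and $\mathbb E[X_n-\vartheta X_n^2\mid\mathcal F_{n-1}]\ge-\varepsilon_n$, then*
$$\mathbb P(\exists n:S_n\le-x)\le\exp\Big(-\vartheta\big(x-\textstyle\sum_n\varepsilon_n\big)\Big).$$

*(b) Stop the process when $|S_n|\ge b$, or at an earlier stopping time. Suppose that until then $|X_n|\le b$ and $\mathbb E[X_n-X_n^2/(12b)\mid\mathcal F_{n-1}]\le-\varepsilon_n$, where $\sum\varepsilon_n=\infty$. Then the process stops almost surely, and with probability at least $\frac14$ its final value is less than $b$.*

**Proof.** (a) Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, the process $\exp(-\vartheta S_n-\vartheta\sum_{t\le n}\varepsilon_t)$ is a nonnegative supermartingale. Apply the maximal inequality.

(b) Let $\psi(s):=s-s^2/(8b)$. For $|s|<b$ we have $\frac34\le\psi'(s)\le\frac54$ and
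$$\psi(s+X)-\psi(s)\le\psi'(s)\big(X-X^2/(12b)\big).\tag{4}$$
So $\psi(S_n)$ is bounded and has drift at most $-\frac34\varepsilon_n$ until it is stopped. Hence it is stopped almost surely, and its final expectation is at most $0$. The function $\psi$ increases on $[-2b,2b]$, with $\psi(-2b)=-\frac52b$ and $\psi(b)=\frac78b$. Therefore the final value of $S_n$ is at least $b$ with probability at most $\frac{20}{27}$. ■

**Lemma 11** *Suppose that $\lambda$ satisfies* **C1**. *For all $\Gamma,\varepsilon>0$ there are $N$ and a strategy of Player 1 under which $Z_n\ge\Gamma$ for some $n\le N$ with probability at least $1-\varepsilon$.*

**Proof.** Let $b\ge\Gamma+\bar w$. By **C1**, against every $q$ some row of $z+z^2/(12b)$ has a positive expectation, so this matrix has a positive value. Player 1 repeats an optimal action until $Z_n$ leaves $(-b,\Gamma)$.

By (4), applied to $-Z_n$, the bounded process $Z_n+Z_n^2/(8b)$ has a drift bounded below by a positive constant. Hence the expected duration is bounded, uniformly in $\sigma_2$. The probability $\pi$ of leaving at the lower end satisfies $\frac78b\pi\le\frac98(\Gamma+\bar w)$. Take $b$ large and then $N$ large. ■

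We use the following standard facts [3, 5]. Sets and functions defined by first-order formulas from semialgebraic ones are semialgebraic. A semialgebraic correspondence has a semialgebraic selection. A semialgebraic function is $C^2$ outside a nowhere dense semialgebraic set. A semialgebraic function of $M$ that tends to $0$ as $M\to\infty$ is $O(M^{-c})$ for some $c>0$.

Let $E_k:=\{(M,s):M>k,\ 0<s<M^{-k}\}$.

**Lemma 12** *(a) Every semialgebraic subset of $\mathbb R^2$ either contains some $E_k$ or is disjoint from some $E_k$.*

*(b) Let $f$ be semialgebraic and bounded on some $E_k$, and let $\eta>0$. Then on some $E_{k'}$ the function $f$ is $C^2$ and $|(M\partial_M)^i(s\partial_s)^jf|\le\eta$ for $1\le i+j\le2$.*

**Proof.** (a) In a nonzero polynomial, take the monomials of lowest degree in $s$, and among them the one of highest degree in $M$. On $E_k$, for large $k$, this monomial dominates all the others, so the polynomial has a constant sign.

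(b) By (a), $f$ is $C^2$ on some $E_k$. If the bound on $s\partial_sf$ holds on no $E_k$, then by (a), after replacing $f$ by $-f$ if necessary, $s\partial_sf>\eta$ on some $E_k$. Integrating as $s\to0$ contradicts boundedness. The same argument applies to $M\partial_Mf$, because $E_k$ contains horizontal segments along which $\log M$ varies arbitrarily much. Now apply what was just proved to $s\partial_sf$ and $M\partial_Mf$. ■

For $d\ge2$ and a given $\theta$, let $\Delta(M,s)$ be the maximum over $|\mu|=s$ of the left-hand side of (3) divided by $-Ms^2$. This function is semialgebraic, whether or not $A$ is. Lemma 12(a) yields two consequences.

- If **C4** fails, then for every $\theta$ there is $c>0$ such that $\Delta>c$ on some $E_k$.
- If **C4** holds with $\theta$, then $\max\{0,\limsup_{s\to0}\Delta(M,s)\}$ tends to $0$ as $M\to\infty$, hence does so polynomially. So there is an integer $k\ge2$ such that
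$$\operatorname{val}(z-\theta z^2-e_\mu-Me_\mu^2)\ge-M^{1-1/k}|\mu|^2\quad\text{for }M>k,\ |\mu|<M^{-k}.\tag{5}$$

When $d=1$ we have $\mu=0$, and both **C4** and (5) follow from **C3**.

### 3.2 The Conditions Are Necessary

**Proposition 13** *If a critical direction violates* **C1**, *then Player 2 has a strategy under which the average never enters $A$ with a probability that is bounded away from $0$.*

**Proof.** There is $q$ against which every row of $z$ either has a negative expectation or vanishes on the support of $q$. Let Player 2 repeat $q$. For small $\vartheta>0$ the process $e^{\vartheta Z_n}$ is then a supermartingale.

Let $q_0$ be the smallest positive coordinate of $q$. After every history, $\mathbb P(z<0)\ge q_0\mathbb P(z\ne0)$. If the first nonzero value of $z$ is negative, then $Z_n$ later becomes positive with probability at most $e^{-\vartheta z_0}$. Thus $Z_n\le0$ for all $n$ with probability at least $q_0(1-e^{-\vartheta z_0})$. ■

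**Proposition 14** *If $\bar A$ is strongly approachable, then every critical direction satisfies* **C2**.

**Proof.** Let $\sigma_1$ be as in Definition 1, and let $N_0$ correspond to $\varepsilon=\frac14$. If Player 2 repeats an optimal action $q^*$ in the game $z$, then $Z_n$ is a supermartingale. Stopped at the first $n\ge N_0$ with $Z_n<0$, it is bounded below by $-N_0\bar w$. So the stopped process exceeds $b:=3N_0\bar w$ with probability at most $\frac14$. Hence $\mathbb P(Z_N\le b)\ge\frac12$ for every $N$.

Suppose that **C2** fails for $\Theta$. Given $N$, choose $\lambda'$ with $|w_{\lambda'}-z|\le1/N$, and choose $q$ against which every row of $e^{-\Theta w_{\lambda'}}$ has an expectation greater than $1$. Player 2 plays $q^*$ for $N$ stages and $q$ afterwards.

The process $S_n:=W_n(\lambda')-W_N(\lambda')$ leaves $[-b-1,1]$ almost surely, since $e^{-\Theta S_n}$ has a uniformly positive drift there. The probability $\pi$ of leaving at the lower end satisfies
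$$1\le\pi e^{\Theta(b+\bar w+2)}+e^{-\Theta}.$$
If this happens and $Z_N\le b$, then $W_n(\lambda')<0$. So the average is outside $\bar A$ at some stage after $N$ with a probability bounded away from $0$ independently of $N$, a contradiction. ■

**Proposition 15** *Suppose that* **C3** *fails, or that* **C4** *fails in a critical direction in which $A$ is round. Then Player 2 can ensure that almost surely $\bar g^n\notin\bar A$ infinitely often.*

**Proof.** It suffices to show that after any history of length $n_0\ge1$, Player 2 can play for an almost surely finite time so that, with probability at least $\frac14$, the margin at the end is negative. He then repeats this forever. Let $b:=(n_0+1)\bar w+2$.

If **C3** fails, then $\operatorname{val}(w_{\lambda'}-w_{\lambda'}^2/(12b))<0$ for some unit $\lambda'$. Player 2 repeats an optimal action in this game, and Lemma 10(b) applies.

Suppose now that **C3** holds and **C4** fails at $\lambda$, so that $d\ge2$. Translate so that $a^*=0$.

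*Step 1: A large value of $|Y_n|$ suffices.* Roundness gives $h(\lambda+\mu)\le R_0|\mu|^2$ for some $R_0$. Let $R:=2b+R_0$. If $Z_n\le2b$ and $|Y_n|>R\sqrt n$, then for $\mu=Y_n/(|Y_n|\sqrt n)$,
$$W_n(\lambda+\mu)\le Z_n+R_0-|Y_n|/\sqrt n<0.$$

*Step 2: A potential.* Let $\theta:=1/(48b)$. Since **C4** fails, there are $c>0$ and a semialgebraic unit vector $\nu(M,s)\perp\lambda$, defined on some $E_k$, such that
$$\operatorname{val}\big(z-\theta z^2-s\langle\nu,y\rangle-Ms^2\langle\nu,y\rangle^2\big)\le-cMs^2.\tag{6}$$
Let $K:=3R/c$, and let $J$ be the interval $|\log\tau|\le2K(2R+2)$. For $\tau\in J$ define
$$\nu_N(\tau):=\nu\Big(\frac K{\varepsilon\tau},\frac{\varepsilon\tau}{\sqrt N}\Big),\qquad G_N(\tau,Y):=\frac{\tau\langle\nu_N(\tau),Y\rangle}{\sqrt N}-\frac{\tau(\log\tau-1)}{2K}.$$

We choose $\eta$ small, then $\varepsilon$ small, and then $n_1\ge\eta^{-2}$ large. Constants in $O(\cdot)$ do not depend on these three numbers. By Lemma 12(b) we can arrange that $|\partial_\tau\nu_N|$, $|\partial_\tau^2\nu_N|$ and $N|\partial_N\nu_N|$ are at most $\eta$ on $J$ for all $N\ge n_1$.

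At stage $n$ let $N:=n+n_1$ and
$$\Pi_n:=\varepsilon\max_{\tau\in J}G_N(\tau,Y_n).$$
Suppose that $|Y_n|\le R\sqrt n$. Then $|Y_{n+1}|\le2R\sqrt N$, and our choices can be made so that $|\Pi_n|,|\Pi_{n+1}|\le\frac12$ and $|\Pi_{n+1}-\Pi_n|\le z_0/2$.

*Step 3: The increment of the potential.* At $Y=Y_n$ we have
$$\partial_\tau G_N=\frac{\langle\nu_N,Y\rangle}{\sqrt N}-\frac{\log\tau}{2K}+O(\eta),\qquad\partial_\tau^2G_N=-\frac1{2K\tau}+O(\eta).$$
Hence a maximizer $\tau$ satisfies $|\log\tau|\le2K(2R+1)$ and $\partial_\tau G_N=0$. Let $y$ refer to the next stage, and put $e:=\langle\nu_N(\tau),y\rangle$ and $\tau':=\tau(1+2Ke/\sqrt N)\in J$. Up to errors $O(\eta/N)$,
$$\begin{aligned}G_N(\tau',Y)-G_N(\tau,Y)&=-K\tau e^2/N,\\ G_N(\tau',Y+y)-G_N(\tau',Y)&=\tau e/\sqrt N+2K\tau e^2/N,\\ G_{N+1}(\tau',Y+y)-G_N(\tau',Y+y)&\ge-R\tau/N.\end{aligned}$$
Let $s=\varepsilon\tau/\sqrt N$ and $M=K/(\varepsilon\tau)$, so that $Ms^2=K\varepsilon\tau/N$. For small $\eta$, adding the three lines gives
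$$\Pi_{n+1}-\Pi_n\ge se+Ms^2e^2-2R\varepsilon\tau/N.$$

*Step 4: The strategy.* Player 2 plays optimally in (6) for this pair $(M,s)$. The variable $X:=z-(\Pi_{n+1}-\Pi_n)$ satisfies $|X|\le b$ and $X^2\ge z^2/4$. Therefore
$$\mathbb E[X-X^2/(12b)\mid\mathcal F_n]\le-(cK-2R)\varepsilon\tau/N\le-R\varepsilon(\min J)/N.$$
Apply Lemma 10(b) from stage $n_0$, stopping also when $|Y_n|>R\sqrt n$. With probability at least $\frac14$ the final sum is less than $b$, and then $Z_n\le2b$. If the sum is at most $-b$, then $Z_n<0$. Otherwise $|Y_n|>R\sqrt n$, and Step 1 applies. ■

### 3.3 Reference Points

In Sections 3.3 and 3.4, $A$ has bounded curvature, **C3** holds, and $\lambda$ is critical. For $\beta\ge1$ let
$$g_\beta(\mu):=h(\beta\lambda+\mu)-\beta h(\lambda)=\max_{a\in\bar A}\big(\langle\mu,y(a)\rangle-\beta z(a)\big).$$
Then $w_{\beta\lambda+\mu}=\beta z+g_\beta(\mu)-\langle\mu,y\rangle$ and $|g_\beta(\mu)|\le C|\mu|$. The next lemma shows that risk aversion lets Player 1 defend a slightly thinner set than $A$.

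**Lemma 16** *There are $\beta\in(1,2]$ and $\delta,\theta,\rho\in(0,\frac12]$ such that for $|\mu|\le\delta$, with $\ell:=g_\beta(\mu)-\langle\mu,y\rangle$,*
$$\operatorname{val}\big(z+\ell-\theta(z^2+\ell^2)\big)\ge0\qquad\text{and}\qquad g_1(\mu)\ge g_\beta(\mu)+4\rho|\mu|^2.\tag{7}$$
*In particular, there are finitely many critical directions.*

**Proof.** Let **C3** hold with $\theta'\le1$, and put $\theta:=\theta'/48$ and $\beta:=1+\theta z_0$. The matrix $w:=w_{\beta\lambda+\mu}=\beta z+\ell$ satisfies $\operatorname{val}(w-\theta'w^2/3)\ge0$, because $|\beta\lambda+\mu|\le3$.

For small $\delta$ we have $|\ell|\le z_0/2$, so $w^2\ge(z^2+\ell^2)/8$ in every entry. Also $(\beta-1)z\le\theta z^2$. This proves the first inequality. The second follows from (2), applied to $\lambda+\mu$ and $(\beta-1)\lambda$.

Together they give $\operatorname{val}w_{\lambda+\mu}\ge4\rho|\mu|^2$. So the compact set of critical directions consists of isolated points. ■

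Decreasing $\theta$ and then $\rho$, we assume that $\rho\le\theta z_0/2$, and that (5) holds with this $\theta$ whenever **C4** is assumed.

Consider a *block* of $T$ stages, with all sums taken from its beginning. Before stage $t$ Player 1 selects a *reference point* $a_t\in\bar A$. Let
$$v_t:=y_t-y(a_t),\qquad P_t:=\sum_{l\le t}v_l,\qquad H_t:=\sum_{l\le t}z(a_l)\ge0.$$
By (7) and the definition of $g_\beta$,
$$W_t(\lambda+\mu)\ge Z_t-\beta H_t-\langle\mu,P_t\rangle+4\rho t|\mu|^2,\qquad|\mu|\le\delta.\tag{8}$$

Let $D>0$ bound $|v_t|$, and define
$$r_t:=\sqrt{|P_t|^2+D^2(2T-t)},\qquad\nu_t:=\frac{P_{t-1}}{r_{t-1}},\qquad V_t:=\frac1{\sqrt T}\sum_{l\le t}\langle\nu_l,v_l\rangle.$$
The vector $\nu_t$ is known before stage $t$, and $|\nu_t|\le1$. As in Blackwell's argument, $r_t^2\le r_{t-1}^2+2\langle P_{t-1},v_t\rangle$, so $r_t\le r_{t-1}+\langle\nu_t,v_t\rangle$. Hence
$$|P_t|\le\sqrt T\,(2D+V_t).\tag{9}$$

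### 3.4 Play Near One Critical Direction

We say that a block is played with *error* $\Xi_t$ if for all $t\le T$ and $|\mu|\le\delta$,
$$W_t(\lambda+\mu)\ge\rho|Z_t|+\rho(4t-T)|\mu|^2-C\sqrt T|\mu|-\Xi_t.\tag{10}$$

**Lemma 17** *There is $\vartheta>0$ such that, for large $T$, Player 1 can play a block with error $\Xi_t=T\varepsilon-\sum_{l\le t}X_l$, where $\varepsilon=C/T$ and*
$$\vartheta|X_t|\le1,\qquad\mathbb E[X_t-\vartheta X_t^2\mid\mathcal F_{t-1}]\ge-\varepsilon.$$
*If $A$ is round in the direction $\lambda$ and* **C4** *holds, then he can achieve this with $\varepsilon=CT^{-1-\alpha}$ for some $\alpha>0$.*

**Proof.** Take $k=2$ for the first claim, and $k$ as in (5) for the second. Let $K:=1/\rho$ and $\kappa:=3k+kKD^2$. Define
$$\xi_t:=V_t-\frac{\kappa t}T,\qquad\varphi(\xi):=\min\{\xi_+^k,\,K\xi_+,\,\delta\sqrt T\},\qquad\Phi(\xi):=\int_0^\xi\varphi.$$

For $0\le s\le\delta\sqrt T$ we have $\varphi(K+s/K)\ge s$, and therefore $s\xi\le\Phi(\xi)+s(K+s/K)$ for every $\xi$. With $s=\sqrt T|\mu|$, inequality (9) gives
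$$\langle\mu,P_t\rangle\le\Phi(\xi_t)+C\sqrt T|\mu|+\rho T|\mu|^2.\tag{11}$$

Before stage $t$ let $\xi:=\xi_{t-1}$ and $\mu_t:=\varphi(\xi)\nu_t/\sqrt T$, so that $|\mu_t|\le\delta$. Let $\Gamma\le kK$ be the Lipschitz constant of $\varphi$ within distance $2D/\sqrt T$ of $\xi$. By Taylor's formula,
$$\Phi(\xi_t)-\Phi(\xi)\le\langle\mu_t,v_t\rangle+\frac{\Gamma\langle\nu_t,v_t\rangle^2-\kappa\varphi(\xi)}T+\frac C{T^2}.\tag{12}$$
We will choose $a_t$, a mixed action, and a uniformly bounded matrix $\ell$ such that
$$-\beta z(a_t)-\Phi(\xi_t)+\Phi(\xi)\ge\ell-\varepsilon,\qquad\mathbb E[z+\ell-\theta(z^2+\ell^2)\mid\mathcal F_{t-1}]\ge-\varepsilon.\tag{13}$$

*The ordinary move.* Let $a_t$ attain $g_\beta(\mu_t)$, and let
$$\ell:=g_\beta(\mu_t)-\langle\mu_t,y\rangle=-\beta z(a_t)-\langle\mu_t,v_t\rangle.$$
Player 1 plays optimally in (7). By (12), condition (13) holds with $\varepsilon=C/T$. For the first claim he always makes this move.

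For the second claim let $\alpha:=1/(4k(k+1))$. If $\xi>1$, then $\kappa\varphi(\xi)\ge\Gamma D^2$. If $\xi<T^{-\alpha}$, then $\Gamma\le CT^{-\alpha}$. In both cases the ordinary move gives (13) with $\varepsilon=CT^{-1-\alpha}$.

*The move when $T^{-\alpha}\le\xi\le1$.* Translate so that $a^*=0$, and take $a_t=0$. Here $\varphi(\xi)=\xi^k$ and $\Gamma\le2k\xi^{k-1}$. Let $M:=3k\xi^{-k-1}$. For large $T$,
$$|\mu_t|\le T^{-1/2}<M^{-k}\qquad\text{and}\qquad M^{1-1/k}|\mu_t|^2\le3k\xi^k/T.$$
Player 1 plays optimally in (5). With $e:=\langle\mu_t,y\rangle$, let
$$\ell:=-e-\tfrac23Me^2+3k\xi^k/T.$$
Since $\Gamma\langle\nu_t,v_t\rangle^2/T\le\frac23Me^2$, the first part of (13) follows from (12). By (5), the expectation of $z+\ell-\theta z^2-\frac13Me^2$ is nonnegative. Since $\ell^2\le2e^2+C/T^2$ and $M\ge6$, the second part follows.

Finally, let $X_t:=z-\rho|z|+\ell$. We have $\rho|z|\le\theta z^2/2$ and $X_t^2\le5(z^2+\ell^2)$. So (13) gives the required properties of $X_t$ for a small $\vartheta\le\theta/10$. Summing the first part of (13) gives
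$$Z_t-\beta H_t-\Phi(\xi_t)\ge\rho|Z_t|-\Xi_t.$$
Together with (8) and (11), this is (10). ■

**Lemma 18** *Suppose that $A$ is semialgebraic and $\lambda$ satisfies* **C2**. *There is $\alpha>0$ such that, for large $T$, Player 1 can play a block so that with probability at least $1-CT^{-\alpha}$ the error is at most $CT^{-\alpha}$ throughout.*

**Proof.** Let $\ell_\mu:=g_1(\mu)-\langle\mu,y\rangle$. We claim that for every $M>0$ and all small $\mu$,
$$\operatorname{val}\Big(\tfrac1M\mathbf 1_{z>0}-M\mathbf 1_{z<0}+\ell_\mu-M\ell_\mu^2\Big)\ge0.\tag{14}$$
Take $\Theta\ge3M$ with $(1-e^{\Theta z_0/2})/\Theta\le-M-1$. For small $\mu$, an entry of $(1-e^{-\Theta w_{\lambda+\mu}})/\Theta$ is at most $\ell_\mu-M\ell_\mu^2$ if $z=0$, at most $1/(3M)$ if $z>0$, and at most $-M-1$ if $z<0$. So this matrix lies below the one in (14), and **C2** proves the claim. By Lemma 12(a), there is $k\ge2$ such that (14) holds whenever $M>k$ and $|\mu|<M^{-k}$.

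Let $\alpha:=1/(4k)$, $L:=T^\alpha$ and $M:=L^2$. In the first part of the block, Player 1 takes $\mu_t:=\nu_t/(L\sqrt T)$, lets $a_t$ attain $g_1(\mu_t)$, and plays optimally in (14). This part ends at the first stage with $z<0$, at the $\lceil L\rceil$-th stage with $z>0$, or at the end of the block. Write $\ell_t$ for the realized value of $\ell_{\mu_t}$. By (9),
$$\sum_{l\le t}\ell_l=-H_t-V_t/L\le2D/L.$$
Summing (14) and using optional stopping, we find that the first part ends with $z<0$ with probability at most $C/(LM)$.

The variables $X_t:=\frac2M\mathbf 1_{z>0}+\ell_t$ satisfy the assumptions of Lemma 10(a) with $\vartheta=M/8$ and $\varepsilon_t=0$. So, except with probability $e^{-L/8}$, their partial sums stay above $-1/L$. In that case $H_t+V_t/L\le5/L$, whence $V_t\le5$ and $H_t\le C/L$. By (8) and (9), throughout the first part
$$W_t(\lambda+\mu)\ge Z_t+4\rho t|\mu|^2-C\sqrt T|\mu|-C/L.$$

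If the first part ends with $\lceil L\rceil$ positive values of $z$, then their sum is at least $Lz_0$. Player 1 finishes the block with the first strategy of Lemma 17, started afresh with the same $T$. By Lemma 10(a), the error of this second part stays below $Lz_0/2$, except with probability $Ce^{-L/C}$. Half of the sum of $z$ in the first part covers this error. Since $\rho\le\frac12$, adding the two parts gives (10) with error $C/L$. ■

**Proposition 19** *Suppose that either (a) $A$ is round in the direction $\lambda$ and* **C4** *holds, or (b) $A$ is semialgebraic and* **C2** *holds at $\lambda$. There is $\alpha>0$ such that for every large $x$, Player 1 has a strategy and a stopping time, called the* alarm, *such that at all stages before the alarm*
$$W_n(\lambda+\mu)\ge\rho\big(|Z_n|+n|\mu|^2\big)-x,\qquad|\mu|\le\delta.\tag{15}$$
*The alarm occurs with probability at most $Cx^{-\alpha}$. In case (b), for every $N$ it occurs after stage $N$ with probability at most $CN^{-\alpha}$.*

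**Proof.** Play blocks of lengths $1,2,4,\dots$, using the second strategy of Lemma 17 in case (a) and the strategy of Lemma 18 in case (b). Wherever these are undefined, play arbitrarily. A block of length $T$ always has error at most $CT$.

The blocks begun by stage $n$ satisfy $\sum T\le2n$ and $\sum\sqrt T\le4\sqrt n$. Add (10) over these blocks and use $C\sqrt n|\mu|\le\rho n|\mu|^2+C'$. This gives (15) with $x$ replaced by a constant plus the total error.

In case (a), the alarm is the first violation of (15). The numbers $T\varepsilon=CT^{-\alpha}$ are summable over the blocks, so by Lemma 10(a) the alarm has probability at most $Ce^{-\vartheta x}$.

In case (b), take a constant $c>0$ so small that the blocks shorter than $cx$ have total error at most $x/2$. The alarm is the first violation of the error bound of Lemma 18 in a later block. The error bounds and the failure probabilities of these blocks form geometric series, which gives all the claims. ■

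### 3.5 Proof of Theorems 3 and 4

Necessity follows from Propositions 13–15; note that **C3** fails if $A$ is not approachable.

For sufficiency, we first check that the conditions of Theorem 3 imply **C3**. We have $1-e^{-s}\le s-s^2/3$ for $|s|\le1$. So **C2** with $\Theta=1/\bar w$ gives the inequality in **C3** near the critical directions. On the rest of the sphere, $\operatorname{val}w_{\lambda'}$ is bounded away from $0$.

Thus in both theorems there are finitely many critical directions, and Proposition 19 applies to each. We use common constants $\delta,\rho,\alpha$. The next lemma shows that it is enough to control the directions $\lambda+\mu$.

**Lemma 20** *There is $\eta>0$ with the following property. Let $\lambda$ be critical, let $W_n(\lambda)\le3\eta n$, and let $W_n(\lambda+\mu)\ge c\ge0$ for all $|\mu|\le\delta$. Then $m_n\ge\min\{c/2,\eta n\}$.*

**Proof.** Let $|\lambda'|=1$. If $\lambda'$ is a positive multiple of some $\lambda+\mu$ with $|\mu|\le\delta$, then $W_n(\lambda')\ge c/2$.

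Otherwise $\lambda'$ is bounded away from $\lambda$. With $s:=\delta/2$, the vector $\lambda+s\lambda'$ is such a multiple, so $W_n(\lambda+s\lambda')\ge0$. By (2),
$$W_n(\lambda)+sW_n(\lambda')\ge nr(1+s-|\lambda+s\lambda'|)\ge c_0n$$
for a constant $c_0>0$. Take $\eta:=c_0/4$. ■

Let $m(a):=\min_{|\lambda|=1}(h(\lambda)-\langle\lambda,a\rangle)$, so that $m_n=n\,m(\bar g^n)$.

**Lemma 21** *There are a compact convex approachable set $B\subseteq\bar A$ and $\gamma\in(0,\rho\eta/4]$ with the following property. Every point $a$ within distance $\gamma$ of $B$ satisfies $m(a)\ge\gamma$, or $h(\lambda)-\langle\lambda,a\rangle\le\eta$ for some critical $\lambda$.*

**Proof.** For each $q$, take the maximizers of $m$ on $R_2(q):=\{u(p,q):p\in\Delta(\mathcal I)\}$. Since $A$ is approachable, they lie in $\bar A$. Their union over $q$ is compact; let $B$ be its convex hull. The set $B$ meets every $R_2(q)$, so it is approachable [2].

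Suppose that a point of $B$ lies on a supporting hyperplane of $A$, with unit normal $\lambda$. Then so does one of the maximizers, say $a\in R_2(q)$. Since $m(a)=0$, the set $R_2(q)$ is disjoint from $A$. A hyperplane that separates the two supports $A$ at $a$, so its normal is $\lambda$. Hence $\lambda$ is critical.

Thus every point of $B\cap\partial A$ lies on a critical supporting hyperplane. The lemma follows by compactness. ■

*The strategy.* Player 1 plays *trials*, each of which consists of *rounds*. The first trial starts after a large number $T_0$ of arbitrary moves. Whenever an alarm occurs, a new trial starts. A round that starts after stage $T$ uses the tolerance $x:=T^{7/8}$ and has two phases.

**Phase 1.** For $\lceil T^{3/2}\rceil$ stages, Player 1 uses Blackwell's strategy for $B$, started afresh. Let $d_t$ be the distance between $tB$ and the sum of the first $t$ payoffs of the phase. An alarm occurs if $d_t>x$. Blackwell's inequality $\mathbb E[d_{t+1}^2\mid\mathcal F_{T+t}]\le d_t^2+C$ and the maximal inequality bound its probability by $CT^{-1/4}$.

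Without an alarm, $m_n\ge m_T-x$ throughout the phase. At its last stage $T'$, the average is within $CT^{-1/2}$ of $B$. If $m_{T'}\ge\gamma T'$, the round ends. Otherwise, by Lemma 21, $W_{T'}(\lambda)\le\eta T'$ for some critical $\lambda$, and Phase 2 begins.

**Phase 2.** Player 1 starts the strategy of Proposition 19 for $\lambda$ and $x$, with its alarm. Let $t$ be the number of stages played by this strategy, and let $Z'$ be the sum of $z$ over them. The round ends at the first stage $n$ with $|Z'|\ge\eta n$, if there is one.

In the first round of a trial only, Player 1 inserts an extra *betting stage* after $t=1,4,9,\dots$. In these stages he follows Lemma 11 with $\Gamma=T^2$ and $\varepsilon=1/T$. He stops betting once the sum $Z''$ of $z$ over the betting stages reaches $T^2$. An alarm occurs if this has not happened within the number of bets given by the lemma. In other rounds $Z''=0$.

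*A trial without an alarm.* There are at most $\sqrt t$ betting stages, and in each of them $w_{\lambda+\mu}\ge z-C|\mu|$. Since $\rho t|\mu|^2-C\sqrt t|\mu|\ge-x$ for large $T$, inequality (15) gives, throughout Phase 2,
$$W_n(\lambda+\mu)\ge|\lambda+\mu|(m_T-x)+\rho|Z'|+Z''-2x.\tag{16}$$
Here $n\ge T^{3/2}$, $|m_T|\le CT$ and $|Z''|\le C\sqrt n$. Moreover,
$$W_n(\lambda)=W_{T'}(\lambda)+Z'+Z''\le3\eta n.$$
For large $T_0$, Lemma 20 and (16) therefore yield three facts.

1. Every round that ends does so with $m_n\ge\gamma n$.
2. In every round but the first, $m_T\ge\gamma T>3x$, and so $m_n>0$ throughout the round.
3. In the first round, $m_n>0$ from the moment that $Z''\ge T^2$.

Hence there is a number $N(T)$ such that a trial that starts after stage $T$ and has no alarm keeps $\bar g^n$ in $A$ for all $n\ge N(T)$.

*The probability of an alarm.* A round that starts after stage $T$ has an alarm with conditional probability at most $CT^{-\alpha'}$, for some $\alpha'>0$. The next round starts after stage $T^{3/2}$ at the earliest. So each trial has an alarm with conditional probability at most $CT_0^{-\alpha'}$, which we make smaller than $\min\{\varepsilon,\frac12\}$. Then (1) holds with $N=N(T_0)$, and almost surely some trial has no alarm. This proves Theorem 4.

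*Uniformity.* In the setting of Theorem 3, fix the starting time of a trial and let $N\to\infty$. The rounds of this trial that start after stage $\sqrt N$ have an alarm with probability $O(N^{-\alpha'/2})$. There are $O(\log N)$ earlier rounds. For large $N$, such a round can have an alarm after stage $N$ only through Proposition 19 with $t\ge N/2$, which has probability $O(N^{-\alpha})$. So the probability that the trial has an alarm after stage $N$ tends to $0$, uniformly in $\sigma_2$.

By induction, for each $k$ the probability that one of the first $k$ trials has an alarm after stage $N$ tends to $0$ uniformly. More than $k$ trials occur with probability at most $2^{-k}$. Hence, for the same strategy, for every $\varepsilon>0$ there is $N_1$ such that the last trial starts by stage $N_1$ with probability at least $1-\varepsilon$. Then (1) holds with $N=\max_{T_0\le T\le N_1}N(T)$. This proves Theorem 3. ■

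**Proof of Corollary 5.** Part (a) holds because Propositions 14 and 15 apply to $\bar A$. For (b), conditions **C1**, **C3** and **C4** are first-order statements about real numbers. The sufficiency proof uses **C2** only through **C3** and (14), and the statement that (14) holds for every $M$ and all small $\mu$ is also first-order. Tarski's decision procedure applies. ■

### 3.6 Proof of Theorem 6

We reduce from the halting problem for two-counter machines started with empty counters, which is undecidable [11]. As in reductions for robot games [12], Player 1 simulates the machine and Player 2 punishes false moves.

A machine has an initial state $s_0$ and a different halting state. Every nonhalting state has either an edge that increments a counter, or two edges for a counter $c$: a *zero edge*, used when $c$ is empty, and an edge that decrements $c$. We may assume that no edge is a loop.

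*The game.* The *locations* are the states and the pairs $(S,b)$ with $\emptyset\ne S\subseteq\{1,2\}$ and $b\in\{0,1\}$. The halting state is identified with $(\{1,2\},0)$. Payoffs have the form $(y/2,z)$, where $y$ has one coordinate for each location and one for each counter. Let $f$ be the unit vector of $s_0$.

The columns are *top*, *give*, *run*, *abort*$_0$ and *abort*$_1$. We set $z=2$ in the column *top* and $z=0$ in the others. After a translation, the target is the closed unit ball around $(0,1)$. If *top* has been played $n_1$ times and the other columns $n_0$ times, then the average is in the ball exactly when
$$|Y_n|\le4\sqrt{n_0n_1}.\tag{17}$$

The rows are *start*, *idle*, and one row for each edge. In addition, each location $(S,b)$ has a *finish* row and, for each $c\in S$, a row that decrements $c$. Every row except *start* and *idle* thus has a source location.

Against *top*, the row *start* gives $y=0$ and all other rows give $y=f$. Against the other columns the rules are as follows.

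- *Idle* gives $0$. *Start* gives $f$ against *give* and $0$ otherwise.
- Every other row subtracts $1$ from its source. A decrementing row also subtracts $1$ from its counter. Except for *finish* rows, each of these rows adds $1$ to a destination.
- Against *give* and *run*, the destination of an edge is its head, and an incrementing edge adds $1$ to its counter. A row with source $(S,b)$ has destination $(S,1-b)$.
- Against *abort*$_b$, no counter is incremented and the destination is $(S,b)$. Here $S$ is unchanged if the source is a pair, $S=\{3-c\}$ for a zero edge of $c$, and $S=\{1,2\}$ for other edges.

*Suppose that the machine halts.* Player 1 plays *start* at stage 1, and continues to do so while only *top* has been played. During that time $Y_n=0$.

While only the other columns have been played, $Y_n$ is either $0$ or consists of one occupied location and two counter values. In the first case he plays *idle*. In the second he follows the machine, and on reaching a pair $(S,b)$ he empties the counters and finishes. He uses zero edges only when they are correct, so every counter outside $S$ is already empty. He thus reaches $Y_n=0$ within a bounded number of stages.

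Once $n_0,n_1\ge1$, he plays *start* if $n_1\ge n_0$ and *idle* otherwise. Now $y\ne0$ only when the kind of column that is played was not in the strict majority. So $|Y_n|\le C+2\min\{n_0,n_1\}$, whereas
$$4\sqrt{n_0n_1}\ge2\min\{n_0,n_1\}+\sqrt{2n}.$$
Hence (17) holds on every play from a fixed stage on, and the ball is strongly approachable.

*Suppose that the machine does not halt,* and fix $\sigma_1$. If at stage 1 it plays a row other than *start* with positive probability, then Player 2 plays *top* forever. With positive probability (17) then never holds.

Otherwise Player 2 plays *give* at stage 1 and never plays *top*, so that (17) means $Y_n=0$. Call a row *illegal* if it subtracts from a coordinate that is currently $0$. Player 2 plays *run* until an illegal row is used. The coordinate in question then becomes negative. He keeps it negative by repeating *abort*$_b$, with $b$ chosen so that this coordinate is not of the form $(S,b)$.

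If, before any illegal row, Player 1 almost surely uses only *start*, *idle* and correct edges, then $Y_n\ne0$ for all $n$. If not, consider a first incorrect legal move that has positive probability. It must be a zero edge of a nonempty counter $c$. Player 2 changes his strategy by playing *abort*$_0$ at that history. With positive probability the occupied location becomes $(\{3-c\},0)$, after which no legal row decrements $c$. Again $Y_n\neq0$ forever.

So the ball is not almost surely strongly approachable. ■

## 4. Discussion

### 4.1 Sets with Corners

Bounded curvature cannot be dropped from Theorem 3. Add the four rows $\pm[2,-1]$ and $\pm[-1,2]$ to the game of Section 2.4, and let $A$ be the triangle $\{(y,z):|y|<z<2\}$. It is approachable, and its only critical direction is $(0,-1)$. The rows $G_1,G_2$ give **C1**. Mixtures of the new rows give a horizontal drift of $\frac12$ in either direction against both columns, so **C2** holds.

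Now let Player 2 play uniformly. Then $Z_n$ is a martingale with bounded increments. On the event that the average is eventually in $A$, it is eventually positive and hence converges almost surely. From some stage on only the new rows are used, and each of them increases $Y_n$ by at least $1$ with probability $\frac12$. So $Y_n$ is unbounded, which contradicts $|Y_n|<Z_n$. The triangle is therefore not even almost surely strongly approachable. A characterization for open polytopes remains open.

### 4.2 Semialgebraicity and Roundness

Conditions **C1** and **C2** are necessary for strong approachability of every bounded open convex set. The semialgebraicity of $A$ is used only in Lemma 18, to make the neighborhood in (14) shrink no faster than polynomially in $M$.

Roundness is used in the statement and the analysis of **C4**. We do not know what replaces this condition for almost sure strong approachability when a critical hyperplane meets $\bar A$ in a larger face.
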